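# A dimension threshold for network reconstruction from generic data with unknown coupling functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the coupling functions of a network are known, a persistent excitation condition decides whether temporal data determine its interactions. We ask what replaces this condition when the couplings are unknown functions of at most $q$ node states each, and the data fill only a low-dimensional, possibly fractal, attractor. We assume that all nodes and inputs are observed for an unlimited time, and that the attractor is mapped to the node states by a generic (prevalent) smooth map. The answer depends on the dimension $D$ of the natural measure, and not on the number of nodes. If $D>q$, all $C^1$ models that reproduce the data have the same Jacobian on the attractor. Under bounds on higher derivatives, the Jacobian is also stable outside a set of small measure, with almost the same exponent as for data that fill the state space. If $D<q$, any $q$ nodes can explain the dynamics of any node through a bounded measurable coupling. For pairwise networks the threshold is two. Limit cycles lie below it, and hyperbolic chaotic SRB measures of flows with a smooth return map lie above it.

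---

Inferring who interacts with whom from recorded activity is a basic problem in ecology, neuroscience and systems biology [1,2]. Consider $n$ nodes whose states obey

$$\dot x_i=F_i(x)+u_i(t),\qquad F_i(x)=\sum_{|e|=q}f_{i,e}(x_e).\tag{1}$$

The inputs $u_i$ are known, $e$ runs over sets of $q$ nodes, and $x_e=(x_j)_{j\in e}$. We call $q$ the *order* of the model. The pairwise model $F_i=\sum_j a_{ij}f_{ij}(x_i,x_j)$ has order two.

Angulo, Moreno, Lippner, Barabási and Liu [1] studied when data determine such a pairwise network. They allowed the couplings to be uncertain up to linear transformations, and showed that persistent excitation (PE), the invertibility of a finite Gram matrix, is generically necessary. They left open what happens under general nonlinear deformations of the couplings. This is the situation faced by model-free methods [3,4]. The unknowns are then infinite dimensional, while the data usually occupy a set of zero volume.

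Existing guarantees do not reach this case. Some assume a finite dictionary [5], or freely chosen inputs at every node [6]. Results for additive and interaction models assume a joint density [7], or discrete or pairwise Gaussian variables [8], and degenerate supports are known to destroy identifiability [9]. The closest result on attractors is that of Shumaylov et al. [10]. They show that a general continuous vector field is determined only by a dense trajectory, and that an analytic one is determined by a chaotic attractor of dimension greater than $n-1$. On smooth surfaces, identities between sums of functions of few variables can be studied by differentiation, as in the theory of linear superpositions [11]. That method has nothing to work on when $2<D<3$, since the data are then singular to volume on every three-dimensional surface.

Here we prove that, for generic data, $D>q$ is enough. We need no manifold or self-similar structure of the attractor, no sparsity of the network, and no parametric form of the couplings. We establish a nonparametric PE inequality, which says that a model that fits the data also predicts the response to small displacements *off* the attractor. A known embedding theorem [12] shows that this inequality generically fails for $D<q$, so the threshold is sharp.

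## I. Results

### A. Stationary data and generic data

We write the data as $x(t)=\phi(z(t))$. Here $z(t)$ is a bounded trajectory of a smooth system $\dot z=V(z)$, and $\phi\in C^\infty([0,1]^d,\mathbb R^n)$. In an unforced network $z$ is a rescaled copy of $x$. In a driven network $z$ also contains the state of the drive.

We assume that the time averages of $z(t)$ converge to a probability measure $\mu$, whose support $X\subset(0,1)^d$ we call the attractor. The measure has *dimension* $D$ if

$$\lim_{r\to0}\frac{\log\mu(B(z,r))}{\log r}=D\qquad\text{for }\mu\text{-almost every }z.$$

We write $\|f\|_G$ for the norm of $f$ in $L^2(\mu|_G)$, and omit $G$ when it is the whole domain of $f$.

No condition on $D$ can guarantee reconstruction for *every* $\phi$, because two synchronized nodes are interchangeable. As in [1], we discard coincidences that disappear under small deformations. We say that a property holds for **almost every** $\phi$ if there is a random smooth map $\xi$ such that, for every $\phi^0$, the map $\phi^0+\xi$ has the property with probability one. This is prevalence [13], the notion of genericity used in embedding theory [14].

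Every $\phi$ gives legitimate data for a given network (1), with input $u=D\phi\,V-F\circ\phi$. For continuous $F$, a small deformation of $\phi$ therefore amounts to a small change in the known input.

### B. Persistent excitation without a dictionary

A *function of order $q$* is a sum

$$H(x)=\sum_{|e|=q}h_e(x_e),\qquad |h|:=\sum_e\sup|h_e|<\infty,\tag{2}$$

with Borel components $h_e$. Boundedness is no restriction for continuous couplings, which can be cut off far from the data. If two continuous models reproduce the same data, each difference $H=F_i-\tilde F_i$ satisfies $H\circ\phi=0$ on $X$.

**Definition.** The data $(\mu,\phi)$ satisfy $\mathrm{PE}_q$ if for every $\eta>0$ there is a Borel set $X'\subset X$ with $\mu(X\setminus X')\le\eta$ and the following property. For every $v\in\mathbb Z^n$ and $N\ge1$ there is a constant $C$ such that

$$\|H(\phi+av)\|_{X'}\le C\left(a^{-1/N}\,\|H\circ\phi\|+a^N|h|\right)\tag{3}$$

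for all $a\in\{1,\frac12,\frac14,\dots\}$ and all functions $H$ of order $q$.

The left side of (3) is the model error at displaced states, which the system need never visit. The right side is the error on the data, amplified by an arbitrarily small power of $1/a$, plus a term of arbitrarily high order in $a$. Like classical PE, this is a condition on the data alone.

### C. The dimension of the attractor decides persistent excitation

**Theorem 1.** *Let $1\le q<n$, and let $\mu$ have dimension $D$.*

*(a) If $D>q$, then $\mathrm{PE}_q$ holds for almost every $\phi$.*

*(b) If $D<q$, then $\mathrm{PE}_q$ fails for almost every $\phi$. Moreover, for almost every $\phi$, every bounded Borel function $F_i$ and every set $e$ of $q$ nodes, there is a bounded Borel function $h$ with $F_i\circ\phi=h\circ\phi_e$ almost everywhere.*

Part (a) is the main result, and is proved in SI-1 to SI-4. Part (b) follows quickly from [12]. Its proof and those of the corollaries below are in SI-5.

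The proof of (a) has three steps.

1. Two groups of nodes have only a few strongly correlated modes, once their common nodes are fixed.
2. As a result, small pieces of the attractor are redundant. Apart from a small exceptional set, the values of a function of order $q$ on a small cube are controlled by its values elsewhere.
3. Displacing the data on one cube leaves the data elsewhere unchanged, and keeps $\phi$ typical. So the undisplaced data also control the values on the displaced cube, which gives (3).

### D. What can be reconstructed

When $f_{ij}$ is unknown, the weight $a_{ij}$ has no separate meaning. Its role is played by the Jacobian $J_{ij}=\partial F_i/\partial x_j$.

**Corollary 1.** *Assume $\mathrm{PE}_q$. If two $C^k$ models of order $q$, with $k\ge1$, reproduce the same data, then their derivatives up to order $k$ agree on $\phi(X)$.*

The data thus determine the strength and sign of every interaction at every point of the attractor. They also determine the graph of links that are active somewhere on it. For $k\ge q$, the mixed derivatives determine the active higher-order interactions.

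**Corollary 2.** *Assume $\mathrm{PE}_q$, and let $k\ge2$, $\eta>0$ and $0<\varepsilon<\frac12$. There are a set $X'$ with $\mu(X\setminus X')\le\eta$ and a constant $C$ such that*

$$\|(\nabla H)\circ\phi\|_{X'}\le C\,\|H\circ\phi\|^{\,1-1/k-\varepsilon}$$

*for all $H$ of order $q$ with $|h|\le1$ and $\|H\|_{C^k(\mathbb R^n)}\le1$.*

A small prediction error therefore forces a small error in the Jacobian. The exponent cannot exceed $1-1/k$ even for data uniform in a cube of $\mathbb R^n$, as $H=a^k\sin(x_1/a)$ shows.

### E. Chaos is generically enough for pairwise networks

An SRB measure is an invariant measure whose conditional measures on unstable manifolds are absolutely continuous.

**Corollary 3.** *Let $n\ge3$. Suppose that $\mu$ is the suspension of a compactly supported ergodic SRB measure of a $C^2$ return diffeomorphism, with at least one positive Lyapunov exponent and no zero exponent. Then $D>2$, so $\mathrm{PE}_2$ holds for almost every $\phi$.*

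Steady states and limit cycles have $D=0$ and $D=1$. For them, Theorem 1(b) applies with $q=2$.

### F. Example

Let $z(t)$ be a typical trajectory of the suspension of the solenoid map

$$(\theta,w)\mapsto(2\theta,\ \lambda w+\tfrac12e^{i\theta}),\qquad 0<\lambda<\tfrac12 .$$

Its natural measure has $D=2+\log2/\log(1/\lambda)$, which can be arbitrarily close to two. Take any $n\ge4$ and almost any $\phi$. The data then determine the Jacobian on the attractor among all $C^1$ pairwise models. If bounded three-node couplings are admitted, any triple of nodes explains any equation.

## II. Discussion

Angulo et al. [1] found that asking for less information about a network does not generically reduce the data needed. Theorem 1 has the same all-or-nothing form. Above the threshold the whole Jacobian is determined on the attractor. Below it, bounded couplings leave even the adjacency pattern undetermined. What lowers the requirement is prior knowledge of the interaction order: unrestricted continuous models need data dense in $n$ dimensions, whereas pairwise models generically need just over two.

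The result has the following limits.

- Genericity refers to the data. We do not prove $\mathrm{PE}_q$ for a specified unforced network, or for generic couplings with the input held at zero. In this respect the criteria of [10], which apply to a given system, are complementary to ours.
- The threshold does not depend on $n$, but the constants do. We give no bound on the recording time.
- Part (b) concerns stationary data and measurable couplings. It also gives smooth false models with arbitrarily small mean square residual, but it does not rule out identification from transients or under smoothness bounds.
- The case $D=q$ is not covered.

## Supplementary Information

### SI-1. Reduction and random perturbation

Assume $D>q$. Fix $s\in(q,D)$, put $\alpha=(s-q)/2$, and fix an even integer $\ell$ with $q(1+1/\ell)<s$.

The sets $\{z:\mu(B(z,r))\le kr^s\text{ for all }r>0\}$ increase with $k$ to a set of full measure. It suffices to prove (3) for the restriction of $\mu$ to each of them. We may therefore assume that $\mu$ has mass at most one and that $\mu(B(z,r))\le Cr^s$ for all $z$ and $r$. Then

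$$\int_{|z-z'|\le r}|z-z'|^{-t}\,d\mu(z')\le C_t\,r^{s-t}\qquad(0\le t<s).\tag{4}$$

Let $\mathcal D_m$ be the partition of $[0,1)^d$ into dyadic cubes of side $2^{-m}$. Let $3Q$ be the union of $Q$ and its neighbours. Let $\psi_Q$ be a rescaled copy of a fixed smooth bump, equal to one on $Q$ and zero outside $3Q$. Given $\phi^0$, set

$$\phi=\phi^0+\pi+\sum_{m\ge1}a_m\sum_{Q\in\mathcal D_m}\omega_Q\psi_Q,\qquad a_m=2^{-m^{3/2}}.\tag{5}$$

Here $\pi$ is a polynomial map of degree at most $4\ell$. Its coefficients and the coordinates of the vectors $\omega_Q\in\mathbb R^n$ are independent standard Gaussians. Almost surely the $m$th term has $C^k$ norm $O(m2^{km}a_m)$ for every $k$, so $\phi$ is smooth. The coordinates $\phi_1,\dots,\phi_n$ are independent.

Fix a resolution $\tau\in(0,1)$, and round each coordinate: $\phi^\tau=\tau\lfloor\phi/\tau\rfloor$. The letters $S,T$ denote sets of at most $q$ nodes. They are *incomparable* if neither contains the other.

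An *$S$-cell* is a nonempty level set of $\phi^\tau_S$ in $X$. There are finitely many, and the only $\emptyset$-cell is $X$. Define

$$U_S:\ell^2(S\text{-cells})\to L^2(\mu),\qquad U_Sg=\tau^{-|S|/2}\sum_c g_c1_c .$$

For a bounded function $w$, the matrix $U_S^*wU_T$ is block diagonal, with one block for each $(S\cap T)$-cell.

Constants may depend on $d,n,q,s,\ell,\mu,\phi^0$. They never depend on $\tau$, or on the parameters $m,L,\lambda,\rho$ below.

### SI-2. Different groups of nodes share few modes

The next lemma combines the trace method with the energy method for projections, which goes back to Kaufman [15].

**Lemma 1.** *There is a constant $A$ such that, for all $\tau$, all $L\ge2$ and all $m\ge1$, there is a random Borel set $G^0\subset X$ with*

$$\mathbb E\,\mu(X\setminus G^0)\le C/L+C2^{-\alpha m}$$

*and the following properties.*

*(i) $G^0$ meets at most $L\tau^{-|S|}$ $S$-cells.*

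*(ii) $\mu(G^0\cap c\cap Q)\le2^{-\alpha m}\tau^{|S|}$ for every $S$-cell $c$ and every $Q\in\mathcal D_m$.*

*(iii) If $S,T$ are incomparable, $|w|\le1_{G^0}$ and $\lambda\ge L$, then each block of $U_S^*wU_T$ has at most $\lambda^A$ singular values above $1/\lambda$.*

*Proof.* We obtain $G^0$ from $X$ by deletions. All three properties pass to subsets.

For (i), delete everything if $(2\|\phi\|_\infty+2)^q>L$. This event has probability at most $C/L$.

The linear part of $\pi$ shows that $z$ and $z'$ lie in the same $S$-cell with probability at most $(C\tau/|z-z'|)^{|S|}$. Summing over $S$-cells $c$ and dyadic cubes $Q$ of side $\rho\le1$, we obtain from (4)

$$\mathbb E\sum_{c,Q}\mu(c\cap Q)^2\le C\rho^{2\alpha}\tau^{|S|}.$$

This has the following consequence.

$(*)$ *Deleting all sets $c\cap Q$ of mass above $y\rho^{2\alpha}\tau^{|S|}$, for all $S$, removes expected mass at most $C/y$.*

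Taking $\rho=2^{-m}$ and $y=2^{\alpha m}$ gives (ii).

For (iii), it suffices to treat one $\lambda\ge2$ and one pair $S,T$ at an expected cost of $C/\lambda$. We then sum over pairs and over powers of two $\lambda\ge L$, and double $A$ to cover the other values of $\lambda$.

Let $\rho$ be the largest dyadic number with $\ell^23^d\lambda^\ell\rho^{2\alpha}\le\frac12\lambda^{-\ell}$. Then $\lambda^{-C}\le\rho\le\frac12$. Apply $(*)$ with $y=\lambda$, at side $1$ and at side $\rho$. Let $|w|\le1$ be supported on what remains, and write

$$K=U_S^*wU_T=\sum_QK_Q,\qquad K_Q=U_S^*1_QwU_T,$$

where $Q$ runs over the cubes of side $\rho$. Expand

$$(KK^*)^{\ell/2}=\sum_{Q_1,\dots,Q_\ell}K_{Q_1}K_{Q_2}^*\cdots K_{Q_\ell}^*=\mathrm{Near}+\mathrm{Far}.$$

Near collects the tuples in which two cubes touch or coincide. Both matrices are symmetric.

*The near part.* Put $\gamma=\tau^{(|S|-|T|)/2}$, and take absolute values entrywise. The row and column sums of $\sum_Q|K_Q|$ are at most $\lambda\gamma$ and $\lambda/\gamma$, respectively. For a single $|K_Q|$, both bounds improve by the factor $\rho^{2\alpha}$.

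Fix two positions whose cubes touch or coincide, and compute a row sum of the product from the last factor backwards. The later of the two cubes has at most $3^d$ choices. The powers of $\gamma$ cancel because $\ell$ is even. Hence

$$\|\mathrm{Near}\|\le\ell^23^d\lambda^\ell\rho^{2\alpha}\le\tfrac12\lambda^{-\ell}.$$

Let $I=S\cap T$. For an $I$-cell $b$, let $\Theta_b$ be the squared Hilbert–Schmidt norm of the corresponding block of Far, computed with $w\equiv1$ on $X$. This choice dominates every $|w|\le1$ entrywise. By Weyl's inequality, block $b$ of $K$ has at most $4\lambda^{2\ell}\Theta_b$ singular values above $1/\lambda$.

We claim that, for a constant $C_1$,

$$\mathbb E\sum_b\Theta_b\le\rho^{-C_1}\tau^{-|I|}.\tag{6}$$

Given (6), delete the $I$-cells with $\Theta_b>\lambda^2\rho^{-C_1}$. Their expected number is at most $\lambda^{-2}\tau^{-|I|}$, and each has remaining mass at most $\lambda\tau^{|I|}$. The expected cost is at most $1/\lambda$, and (iii) follows.

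*The far part.* There are at most $\rho^{-d\ell}$ tuples. By Cauchy–Schwarz, it suffices to prove a bound of the form (6) for one tuple of pairwise non-touching cubes.

The squared Hilbert–Schmidt norm of its product equals $\tau^{-\ell(|S|+|T|)}$ times the $\mu^{2\ell}$-measure of the set of points $z_t,z_t'\in Q_t$, $1\le t\le\ell$, such that:

- $z_t,z_{t+1}$ share a $T$-cell for odd $t<\ell$, and an $S$-cell for even $t<\ell$;
- the same holds for $z'_t,z'_{t+1}$;
- $z_1,z_1'$ share an $S$-cell, and so do $z_\ell,z_\ell'$.

Fix points with $r_t=|z_t-z_t'|>0$. We bound the probability of these events. For a coordinate $j$, put

$$Y_t=\phi_j(z_t),\qquad Z_t=\frac{\phi_j(z_t')-\phi_j(z_t)}{r_t}.$$

The linear map from the coefficients of $\pi_j$ to their contribution to $(Y,Z)\in\mathbb R^{2\ell}$ has a right inverse of norm at most $\rho^{-C}$. To see this, consider

$$g(z)=\prod_{t'\ne t}|z-z_{t'}|^2|z-z'_{t'}|^2\qquad\text{and}\qquad g(z)\,\frac{(z-z_t)\cdot(z_t'-z_t)}{r_t}.$$

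These polynomials have bounded coefficients and degree at most $4\ell$, and they vanish at the points of all other pairs. They contribute $(g(z_t),O(1))$ and $(0,g(z_t'))$ to $(Y_t,Z_t)$. Finally, $g\ge\rho^{4\ell}$ on $Q_t$.

So the Gaussian vector $(Y,Z)$ has covariance at least $\rho^C$ times the identity. It is distributed as the sum of an isotropic Gaussian of that variance and an independent vector. Conditioning on the latter, we may treat the coordinates of $(Y,Z)$ as independent, with densities at most $\rho^{-C}$.

If $j\in I$, the events force $|Y_t-Y_{t+1}|\le\tau$ for all $t<\ell$ and $|r_tZ_t|\le\tau$ for all $t$. If $j\in T\setminus S$, they force

$$|Y_t-Y_{t+1}|\le\tau,\qquad|r_tZ_t-r_{t+1}Z_{t+1}|\le2\tau$$

for odd $t$. If $j\in S\setminus T$, they force the same for even $t<\ell$, together with $|r_1Z_1|,|r_\ell Z_\ell|\le\tau$.

Write $\bar r_t=\max(r_t,r_{t+1})$ for $t<\ell$. Up to a factor $\rho^{-C}$, the three probabilities are at most

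$$\frac{\tau^{2\ell-1}}{\prod_t r_t},\qquad\frac{\tau^\ell}{\prod_{t\text{ odd}}\bar r_t},\qquad\frac{\tau^\ell}{r_1r_\ell\prod_{t\text{ even}}\bar r_t}.$$

Since $\bar r_t\ge r_t^{t/\ell}r_{t+1}^{1-t/\ell}$, we have

$$r_1r_\ell\prod_{t<\ell}\bar r_t\ \ge\ \prod_t r_t^{1+1/\ell}.$$

Now multiply over the independent coordinates $j$. The $r_t$ are bounded, and $|S\setminus T|,|T\setminus S|\le q-|I|$. The total probability is therefore at most

$$\rho^{-C}\,\tau^{\ell(|S|+|T|)-|I|}\prod_t r_t^{-q(1+1/\ell)}.$$

The last product is integrable by (4) and the choice of $\ell$. This proves (6). ∎

### SI-3. Small pieces of the data are redundant

This section is deterministic. Fix $G^0$ with properties (i)–(iii). All sets $G$ below are subsets of $G^0$.

An *$S$-module on $G$ of rank at most $M$* is a space $W=\bigoplus_cW_c$, where $c$ runs over the $S$-cells, $W_c\subset L^2(G\cap c)$ and $\dim W_c\le M$. Rank is subadditive under sums of $S$-modules, and does not increase on restriction to a subset.

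We call $W$ *spread*, with rank bound $M\ge1$, if each $W_c$ has an orthonormal basis bounded by $M^{1/2}L^2\tau^{-|S|/2}$. In that case every $f\in W$ satisfies $|f|^2\le M^2L^4\tau^{-|S|}\|f\|^2_{G\cap c}$ on $c$. By (ii),

$$\|f\|_{G\cap3Q}^2\le3^dM^2L^42^{-\alpha m}\|f\|_G^2\qquad(Q\in\mathcal D_m).\tag{7}$$

A *system* consists of one $S$-module $W_S$ for each $S$. A *representation* of $f$ is an identity $f=\sum_Sf_S$ with $f_S\in W_S$. Its *cost* is $\sum_S\|f_S\|_G$.

The first step removes points of high leverage, as in outlier removal [16].

**Lemma 2 (trimming).** *For every system on $G$ there are a set $G'\subset G$ with $\mu(G\setminus G')\le C/L$ and spread modules $\tilde W_S\subset W_S|_{G'}$, with the same rank bounds, such that every $f_S\in W_S$ splits on $G'$ as $f_S=\tilde f_S+r_S$, where*

$$\tilde f_S\in\tilde W_S,\qquad\|\tilde f_S\|_{G'}\le\|f_S\|_G,\qquad\|r_S\|_{G'}\le\|f_S\|_G/L.$$

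*Proof.* Let $M$ be the rank bound of $W_S$. The sum of the squares of an orthonormal basis of $W_S$ does not depend on the basis. By (i), its integral is at most $ML\tau^{-|S|}$. Delete the points where it exceeds $ML^2\tau^{-|S|}$. They have mass at most $1/L$. Doing this for every $S$ gives $G'$.

In each $W_c$, choose a basis that is orthonormal on $G$ and orthogonal on $G'$. Let $\tilde W_S$ be spanned by the restrictions of those basis vectors whose norm on $G'$ is at least $1/L$. After normalization they are bounded by $M^{1/2}L^2\tau^{-|S|/2}$. The remaining basis vectors give $r_S$. ∎

**Lemma 3.** *Let $S,T$ be incomparable. Let $P_S,P_T$ be the orthogonal projections onto spread modules $W_S,W_T$ on $G$, both with rank bound $M$. Then*

$$P_SP_T=R_{ST}+E_{ST},\qquad\|E_{ST}\|\le1/L.$$

*Both operators take values in $W_S$, and the range of $R_{ST}$ is an $(S\cap T)$-module of rank at most $(LM)^{5A+2}$.*

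*Proof.* Number the basis vectors in each cell, padding with zeros. This gives $P_S=\sum_{\beta\le M}V_\beta V_\beta^*$, where $V_\beta=w_\beta U_S$, $\|V_\beta\|\le1$ and $|w_\beta|\le M^{1/2}L^21_G$. Write $P_T$ in the same way, with primes. Then

$$P_SP_T=\sum_{\beta,\beta'\le M}V_\beta\,(U_S^*w_\beta w'_{\beta'}U_T)\,V_{\beta'}'^{\,*}.$$

Apply (iii) to $w=w_\beta w'_{\beta'}/(ML^4)$ with $\lambda=M^3L^5$. Each middle factor splits into a block diagonal matrix with blocks of rank at most $\lambda^A$, and a matrix of norm at most $1/(M^2L)$. Summing these parts gives $R_{ST}$ and $E_{ST}$. The operator $R_{ST}$ preserves the decomposition into $(S\cap T)$-cells, and has rank at most $M^2\lambda^A$ on each. ∎

The difficulty is that large terms $f_S$ can cancel to give a small $f$. The next lemma moves this cancellation into modules of lower order. Splitting into a low-rank part and a small part is familiar from weak regularity [17]. Here the splitting can be repeated many times while the exponent of $L$ in the rank stays fixed.

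**Lemma 4 (sweep).** *For every system on $G$ there is a new system on a set $G'\subset G$, with $\mu(G\setminus G')\le C/L$, that has the following property. If $f$ has a representation of cost $\Lambda$ in the old system, then $f|_{G'}$ has one in the new system of cost at most*

$$C\|f\|_G+C\Lambda/L.\tag{8}$$

*If the initial ranks are at most one, then all ranks occurring in $k$ successive sweeps are at most $(2^kL)^{A_1}$. The constant $A_1$ does not depend on $k$, and restrictions to subsets between sweeps are allowed.*

*Proof.* We maintain an output system, initially zero, and a working system, initially the given one. On the current set, $f$ is the sum of an output part and a working part $g$. Initially $g=f$.

There are $q+1$ stages, indexed by $p=q,q-1,\dots,0$. At the start of stage $p$ we have $g=\sum_{|S|\le p}g_S$, with $g_S$ in the working module $W_S$. Let $\Gamma$ be the cost of this representation.

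Trim the working system by Lemma 2, and restrict everything to the smaller set. Add each $W_S$ to the corresponding output module, and move the remainders $r_S$ to the output. Their cost is at most $\Gamma/L$. What is left is $\tilde g=\sum_S\tilde g_S$, with $\|\tilde g\|\le\|g\|+\Gamma/L$.

Let $P_S$ be the projection onto $\tilde W_S$. If $|S|=p$, every other index $T$ is either a proper subset of $S$ or incomparable with it. Applying $P_S$ to $\tilde g$ and using Lemma 3 gives

$$\tilde g_S=\underbrace{P_S\tilde g-\sum_{T\text{ incomp.}}E_{ST}\tilde g_T}_{o_S}\;-\sum_{T\subsetneq S}P_S\tilde g_T\;-\sum_{T\text{ incomp.}}R_{ST}\tilde g_T.\tag{9}$$

The term $o_S$ lies in $\tilde W_S$ and has norm at most $\|g\|+2\Gamma/L$. Move it to the output.

The other terms in (9) belong to modules of lower order. For $T\subsetneq S$, the projection $P_S$ commutes with the indicators of $T$-cells. So $P_S\tilde W_T$ is a $T$-module of rank no larger than that of $\tilde W_T$. The last sum lies in the $(S\cap T)$-modules of Lemma 3.

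These modules, together with the $\tilde W_T$ for $|T|<p$, form the next working system. The next working part is $\tilde g-\sum_{|S|=p}o_S$. It has norm at most $C(\|g\|+\Gamma/L)$. Since $\|R_{ST}\|\le2$, equation (9) represents it with cost at most $C\Gamma$.

At stage $0$ we have $o_\emptyset=\tilde g$, and nothing remains. Adding the output costs over all stages gives (8). None of the sets or modules depends on $f$.

It remains to count ranks. Let $M_t$ bound the ranks of all working and output $S$-modules with $|S|\ge t$, and put $M_{q+1}=0$. If $S,T$ are incomparable, both are strictly larger than $S\cap T$. One stage therefore replaces $M_t$ by

$$CM_t+C(LM_{t+1})^{5A+2}.$$

This recursion is linear in $M_t$. Starting from $M_t=1$ for $t\le q$, after $\nu$ stages we have

$$M_t^{(\nu)}\le C^\nu\left(1+\nu\,(LM_{t+1}^{(\nu)})^{5A+2}\right).$$

Downward induction on $t$, with $\nu=(q+1)k$, gives the stated bound. ∎

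Put $\kappa=\alpha/(4A_1+7)$ and $\epsilon_m=2^{-\kappa^2m^2/4}$.

**Proposition 1.** *Let $m$ be large and $L=2^{\kappa m}$. There is a set $G\subset G^0$ with $\mu(G^0\setminus G)\le Cm/L$ such that, for every $Q\in\mathcal D_m$ and every $H$ of order $q$,*

$$\|H\circ\phi^\tau\|_{G\cap Q}\le\|H\circ\phi^\tau\|_{X\setminus3Q}+\epsilon_m|h|.\tag{10}$$

*Proof.* For $|S|=q$, let $W_S$ consist of the functions on $G^0$ that are constant on $S$-cells. Let the other modules be zero. In this system $f=H\circ\phi^\tau$ has a representation of cost $\Lambda_0\le|h|$.

Perform $k_0=\lfloor\kappa m\rfloor$ rounds. Each round restricts the current system to the set given by Lemma 2, and then sweeps it. Since $2^{k_0}\le L$, all ranks are at most $L^{2A_1}$. By the choice of $\kappa$, the factor in (7) is at most $L^{-2}$ for large $m$.

Let $\Lambda_k$ be the cost after $k$ rounds, and let $G'$ be the next trimmed set. Lemma 2 and (7) give

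$$\|f\|_{G'\cap3Q}\le2\Lambda_k/L.\tag{11}$$

Hence $\|f\|_{G'}\le\|f\|_{X\setminus3Q}+2\Lambda_k/L$. By (8),

$$\Lambda_{k+1}\le C\|f\|_{X\setminus3Q}+C\Lambda_k/L.$$

For large $m$ we have $C/L\le L^{-1/2}\le\frac12$ and $L^{-k_0/2}\le\epsilon_m$. Thus

$$\Lambda_{k_0}\le2C\|f\|_{X\setminus3Q}+\epsilon_m|h|.$$

Trim once more, and call the resulting set $G$. Then (11) gives (10). The set $G$ depends on neither $Q$ nor $H$, and each round removes mass at most $C/L$. ∎

### SI-4. Proof of Theorem 1(a)

The last step is a leave-one-out argument, in the spirit of those used in learning theory [18].

For a bounded Borel map $\chi:X\to\mathbb R^n$ and a cube $Q\in\mathcal D_m$, call $\theta:Q\to[0,1]$ *admissible* if

$$\int_Q\theta\,|H\circ\chi|^2\,d\mu\le\left(\|H\circ\chi\|_{X\setminus3Q}+\epsilon_m|h|\right)^2\tag{12}$$

for all $H$ of order $q$. It is enough to test continuous components, because each $h_e$ is a limit in $L^2((\chi_e)_*\mu)$ of continuous functions with the same bound. Define

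$$b_Q(\chi)=\min_{\theta\text{ admissible}}\int_Q(1-\theta)\,d\mu\ \in[0,\mu(Q)].$$

If $\chi_k\to\chi$ uniformly, any weak-* limit of admissible weights for $\chi_k$ is admissible for $\chi$. So the minimum exists, and $b_Q$ is lower semicontinuous. In particular it is measurable.

Let $m$ be large. Proposition 1 says that $1_{G\cap Q}$ is admissible for $\phi^\tau$. Therefore

$$\sum_{Q\in\mathcal D_m}b_Q(\phi^\tau)\le\mu(X\setminus G^0)+Cm2^{-\kappa m}.$$

Let $\tau\to0$ along a sequence. Lower semicontinuity, Fatou's lemma and Lemma 1 give

$$\sum_{Q\in\mathcal D_m}\mathbb E\,b_Q(\phi)\le Cm2^{-\kappa m}.\tag{13}$$

Fix $v\in\mathbb Z^n\setminus\{0\}$ and a small dyadic $a$. Let $m$ be the largest integer with $a|v|\le a_m$, so that $m\sim(\log_2(1/a))^{2/3}$. For $Q\in\mathcal D_m$ put

$$\phi^Q=\phi+av\,\psi_Q.$$

In (5), this shifts the single Gaussian vector $\omega_Q$ by a vector of length at most one. The likelihood ratio of such a shift has second moment at most $\exp(1)<4$. Since $b_Q\le\mu(Q)$, Cauchy–Schwarz gives

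$$\mathbb E\,b_Q(\phi^Q)\le2\left(\mu(Q)\,\mathbb E\,b_Q(\phi)\right)^{1/2}.$$

Sum over $Q$, and use Cauchy–Schwarz again with (13):

$$\mathbb E\sum_Qb_Q(\phi^Q)\le Cm^{1/2}2^{-\kappa m/2}.$$

Only $O(m^{1/2})$ dyadic values of $a$ correspond to each $m$. So, almost surely and for every $v$, the quantities $\sum_Qb_Q(\phi^Q)$ are summable over small dyadic $a$.

Fix such a $\phi$. Choose a minimizing weight $\theta_Q$ for each $\phi^Q$, and let

$$X_{a,v}=\bigcup_Q\{z\in X\cap Q:\theta_Q(z)\ge\tfrac12\}.$$

Then $\mu(X\setminus X_{a,v})\le2\sum_Qb_Q(\phi^Q)$, which is summable in $a$.

The map $\phi^Q$ equals $\phi+av$ on $Q$ and equals $\phi$ outside $3Q$. Summing (12) over the $2^{md}$ cubes gives, for every $H$,

$$\|H(\phi+av)\|_{X_{a,v}}\le2^{(md+1)/2}\left(\|H\circ\phi\|+\epsilon_m|h|\right).$$

Since $\log_2(1/a)\sim m^{3/2}$, for every $N$ we have $2^{md/2}=O(a^{-1/N})$ and $2^{md/2}\epsilon_m=O(a^N)$. This is (3) on $X_{a,v}$.

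Finally, given $\eta$, choose thresholds $a(v)>0$ so small that

$$X'=\bigcap_{v\ne0}\ \bigcap_{a\le a(v)}X_{a,v}$$

misses mass at most $\eta$. For $a>a(v)$, the left side of (3) is at most $|h|\le a(v)^{-N}a^N|h|$. The case $v=0$ is trivial. Hence $\mathrm{PE}_q$ holds. ∎

### SI-5. The converse and the corollaries

**Proof of Theorem 1(b).** We use the following result [12, Theorem 1.4]. Let $\mu$ be a probability measure carried by a Borel set of zero $q$-dimensional Hausdorff measure, and let $g$ be a locally Lipschitz map to $\mathbb R^q$. Then, for Lebesgue-almost every linear map $B$, the map $g+B$ is injective on a Borel set of full measure.

A measure of dimension $D<q$ is carried by such a set. So, for almost every $\phi$, each $\phi_e$ with $|e|=q$ is injective on a Borel set of full measure. Its inverse there is Borel, by the Lusin–Souslin theorem. Take $h=F_i\circ\phi\circ\phi_e^{-1}$, extended by zero.

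Now choose $j\notin e$, and a bounded $h$ with $h\circ\phi_e=\phi_j$ almost everywhere. Let $H=x_j-h(x_e)$, with $x_j$ cut off far from the data. Then $H\circ\phi=0$ almost everywhere. For the $j$th unit vector $v$, however, $H(\phi+av)=a$ almost everywhere. This contradicts (3) with $N=2$. ∎

**Proof of Corollary 1.** Let $H=F_i-\tilde F_i$, so that $H\circ\phi=0$ on $X$. By (3) with $N=k+1$,

$$\sum_a a^{-2k}\|H(\phi+av)\|_{X'}^2<\infty.$$

So for almost every $z\in X'$ and all $v\in\mathbb Z^n$, we have $H(\phi(z)+av)=o(a^k)$ along dyadic $a$. Each homogeneous part of the Taylor polynomial of degree $k$ at $\phi(z)$ then vanishes on $\mathbb Z^n$, and hence is zero. Let $\eta\to0$. Continuity of the derivatives extends the conclusion to the whole support $X$. ∎

**Proof of Corollary 2.** Put $\Delta=\|H\circ\phi\|\le1$, and let $v$ be the $j$th unit vector. There are constants $c_l$, depending only on $k$, such that

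$$\partial_jH(x)=a^{-1}\sum_{l=0}^{k-1}c_lH(x+lav)+O(a^{k-1}).$$

For $N\ge\max(k,1/\varepsilon)$, inequality (3) gives

$$\|(\partial_jH)\circ\phi\|_{X'}\le C\left(a^{-1-1/N}\Delta+a^{k-1}\right).$$

Choose a dyadic $a$ within a factor two of $\Delta^{1/k}$. If $\Delta=0$, let $a\to0$. ∎

**Proof of Corollary 3.** By [19], a compactly supported ergodic measure of a $C^2$ diffeomorphism with no zero exponent has dimension $d^u+d^s$. These are the dimensions of its conditional measures on unstable and stable manifolds.

The SRB property gives $d^u\ge1$. It also makes the entropy equal to the sum of the positive exponents, so the entropy is positive [20]. The Ledrappier–Young formula [20], applied to the inverse map, bounds the entropy by $d^s$ times the largest modulus of a negative exponent. Hence $d^s>0$.

The suspended measure is locally the product of this measure with length along the flow. So $D=1+d^u+d^s>2$, and Theorem 1(a) applies. ∎
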